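# How Many Policies Must a Learner Mix to Withstand Adversarial Transitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic Markov decision processes with adversarial losses and transitions, regret $\widetilde O(\sqrt T+C^P)$ is achievable, where $C^P$ is the total corruption of the transitions. One Markov policy per episode is enough when $C^P$ is known. When it is unknown, the existing algorithm draws at random from about $\log T$ policies. We determine what this draw is worth. Our learner announces a mixture of $k$ Markov policies, the adversary responds, and only then are the policy and its actions sampled. For horizon $L\ge2$, $R\ge\sqrt T$ and $\Gamma\ge1$, we show that regret $R+\Gamma C^P$ is achievable with unknown $C^P$ if and only if

$$R\,\Gamma^{1-1/L}\ \gtrsim\ T^{\frac{1}{2(1-r^k)}},\qquad r=\frac{L-2}{2L-2},$$

up to factors polynomial in $k$, $\log T$ and the size of the MDP. Hence, for every $L\ge3$, mixtures of $\Theta(\log\log T)$ policies are necessary and sufficient for regret $\widetilde O(\sqrt T+C^P)$. The matching algorithm is computationally efficient.

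## 1 Introduction

Episodic Markov decision processes (MDPs) can be learned with $\widetilde O(\sqrt T)$ regret under adversarial losses and bandit feedback, provided the transition function never changes (Jin et al., 2020). Arbitrary changes force an exponential dependence on the horizon (Tian et al., 2021). Jin, Liu, Rouyer, Chang, Wei and Luo (2023) connected these extremes with a bound of $\widetilde O(\sqrt T+C^P)$, where $C^P$ is the total distance of the transitions from a single one.

Their algorithms take two forms. With known $C^P$, the learner maintains one occupancy measure and plays its Markov policy. With unknown $C^P$, a master draws one of $\lceil\log_2T\rceil$ policies at the start of each episode. In a fixed MDP, every mixture has the same occupancy measure as a single Markov policy (Derman and Strauch, 1966), so this draw may look like a convenience of the analysis. We therefore ask: *how many Markov policies must be mixed in order to adapt to an unknown $C^P$?*

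The question has content only if the environment can react, since otherwise the learner could make its draw privately and call the result a single policy. We let the adversary see the mixture, but none of the coins used to execute it. If the mixture is a function of past observations, as in mirror descent or policy optimization, this is the ordinary adaptive adversary. Our results are the following.

1. In Section 3, we prove a lower bound for every number of policies $k$ and every horizon $L$. It implies that no constant $k$ gives regret $\widetilde O(\sqrt T+C^P)$, already for $L=3$. The adversary corrupts only the first transition of each episode.

2. In Section 4, we match this bound for all $k$ and $L$ with an efficient algorithm that knows neither the transitions nor $C^P$. In particular, the number of policies needed for regret $\widetilde O(\sqrt T+C^P)$ falls from $\log T$ to the optimal $\log\log T$.

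The table lists some of the optimal rates.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Best $\Gamma$ for $R=\sqrt T$, with $L=3$ | $T^{1/4}$ | $T^{1/20}$ | $T^{1/84}$ |
| Best $\Gamma$ for $R=\sqrt T$, as $L\to\infty$ | $T^{1/2}$ | $T^{1/6}$ | $T^{1/14}$ |
| Best $R$ for $\Gamma=1$, with $L=3$ | $T^{2/3}$ | $T^{8/15}$ | $T^{32/63}$ |
| Best $R$ for $\Gamma=1$, as $L\to\infty$ | $T$ | $T^{2/3}$ | $T^{4/7}$ |

**Related Work.** The adversary of Lykouris et al. (2021) sees the learner's distribution over policies, which corresponds to our protocol with unrestricted $k$. Their algorithm, like those of Wei et al. (2022) and Jin et al. (2023), randomizes over logarithmically many guesses of the corruption. At the other extreme, the adversary may see the sampled deterministic policy or action. Chen et al. (2021) obtain a quadratic corruption term in that setting, and for bandits an additive term is impossible without knowing the budget (Bogunovic et al., 2021). Our adversary never sees the actions, and the obstruction we find disappears for $L\le2$.

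Wang et al. (2026) and Schlisselberg et al. (2026) remove the corruption term by using history-dependent policies. They pay exponentially in the number of adversarial layers. Our policies are Markov, and all dependence on the size of the MDP is polynomial.

As $L\to\infty$, our exponent tends to $1/(2-2^{1-k})$, the exponent of bandits with $k$ batches (Perchet et al., 2016; Gao et al., 2019). Our grid of mixture weights resembles their grid of batch sizes, although our learner updates after every episode.

## 2 Preliminaries

The state space $S$ has layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, with $L\ge2$. Transitions lead from each layer to the next, and $A$ is the action set. A Markov policy $\pi$ assigns a distribution $\pi(\cdot|s)$ to each nonterminal state. We write $x=(s,a)$ for a state-action pair and assume $T\ge3$.

**Protocol 1 ($k$-policy learner).** In each episode $t=1,\dots,T$:

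1. The learner announces Markov policies $\pi_{t,1},\dots,\pi_{t,k}$ and a distribution $\lambda_t$ on $[k]$.
2. Knowing the past and the announcement, the adversary picks a transition function $P_t$ and losses $\ell_t:S\times A\to[0,1]$.
3. An index $I\sim\lambda_t$ is drawn, and $\pi_{t,I}$ is executed under $P_t$. The learner observes $I$, the trajectory, and the losses along it.

Both sides may randomize. We write $\mathbb E_t$ for expectation given everything up to and including step 2. Let $\ell_t(\pi)$ be the expected loss of $\pi$ under $(P_t,\ell_t)$, and define

$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\Big(\sum_{i=1}^k\lambda_{t,i}\,\ell_t(\pi_{t,i})-\ell_t(\pi)\Big).$$

**Corruption and Robustness.** For a transition function $Q$, let $\varepsilon_t^Q(x)=\|Q(\cdot|x)-P_t(\cdot|x)\|_1$. The corruption measure of Jin et al. (2023) is

$$C^P=\min_Q\sum_{t=1}^T\sum_{h=0}^{L-1}\max_{x\in S_h\times A}\varepsilon_t^Q(x).$$

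Let $P$ attain the minimum, and let $C_t$ be the contribution of episode $t$. These are random, and we use them only in pathwise inequalities.

**Definition 2.1.** A learner is *$(R,\Gamma)$-robust* if $\mathrm{Reg}_T(\pi)\le R+\Gamma C$ for every $C\ge0$, every adversary with $C^P\le C$ almost surely, and every Markov policy $\pi$.

Throughout, $R\ge\sqrt T$, $\Gamma\ge1$, and

$$r=\frac{L-2}{2L-2},\qquad \alpha=\frac1{2(1-r^k)},\qquad B=\frac{R^2}{T}.$$

Note that $1-2r=1/(L-1)$ and $1/(1-r)=2(1-1/L)$. The symbol $\kappa$ stands for a polynomial in $k,|S|,|A|,\log T$ with absolute degree and coefficients, and may change from line to line. It absorbs powers of $L$, because $L<|S|$.

**Occupancy Measures.** Let $q^{Q,\pi}(x)$ be the probability that $\pi$ visits $x$ under $Q$. For any vector $d$ indexed by pairs, write $d(s)=\sum_ad(s,a)$. If $d$ is a positive convex combination of occupancy measures under $Q$, then the policy $d(s,a)/d(s)$ has occupancy measure $d$ under $Q$. Induction over the layers gives the standard bounds

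$$\|q^{Q,\pi}-q^{P_t,\pi}\|_1\le L\min\big\{\langle q^{Q,\pi},\varepsilon_t^Q\rangle,\ \langle q^{P_t,\pi},\varepsilon_t^Q\rangle\big\},\tag{1}$$

$$\|q^{Q,\pi'}-q^{Q,\pi}\|_1\le L\sum_sq^{Q,\pi}(s)\,\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1.\tag{2}$$

We also use the following inequality for nonzero nonnegative vectors:

$$\Big\|\frac{y}{\|y\|_1}-\frac{z}{\|z\|_1}\Big\|_1\le\frac{2\|y-z\|_1}{\|z\|_1}.\tag{3}$$

## 3 Limits on Robustness with $k$ Policies

**The Instance.** The actions are $0,1,\dots,k$. Each layer $1\le h\le L-1$ contains a dead state and the states $(j,g,h)$ for $j\in[k]$ and $h\le g\le L-1$. *Route $j$* consists of $v_{j,0}=s_0$ and the states $v_{j,h}=(j,h,h)$. We call the pair $(v_{j,h},j)$ a *$j$-step*. For a small parameter $m$, the transitions are as follows.

- From $s_0$, every action leads to each state $(j,g,1)$ with probability $m$, except that action $j\ge1$ leads to $v_{j,1}$ with probability $1/2$. The remaining probability goes to the dead state.
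- For $h<g$, every action leads from $(j,g,h)$ to $(j,g,h+1)$.
- For $1\le h<L-1$, the $j$-step leads from $v_{j,h}$ to $v_{j,h+1}$.
- All other pairs lead to the next dead state, or to $s_L$ from layer $L-1$.

Before layer $L-1$, a $j$-step costs $\Delta_j$ and all other pairs cost $0$. In layer $L-1$, the $j$-step costs $X_j\sim\mathrm{Bernoulli}(1/2+\Delta_j)$ and all other pairs cost $1/2$. The *clean adversary* uses these transitions in every episode and draws the $X_j$ independently.

**Why a Policy Guards Only One Route.** The learner can afford to enter route $j$ at a rate of about $w=R/(T\Delta_j)$. To notice an improvement of order $\Delta_j$, it needs reliable samples of $X_j$ at rate $1/(T\Delta_j^2)=w^2/B$.

Samples that arrive through a transition of probability $m$ are unreliable. By correlating that transition with $X_j$, the adversary can hide the improvement at a cost of order $m\Delta_j$ per episode. For $m\approx1/\Gamma$, this cost is too small to excuse the resulting regret.

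A Markov policy cannot treat accidental and deliberate arrivals differently. If its mixture weight is $\lambda$, it can therefore afford to continue along the route only with probability $w/(m\lambda)$ per step. It supplies enough reliable samples only if

$$w^2/B\ \lesssim\ \lambda\ \lesssim\ \Gamma w\,(B/w)^{1/(L-1)}.\tag{4}$$

We choose the gaps $\Delta_j$ so that these $k$ windows are disjoint and lie below $1/k$. Some weight is at least $1/k$, so some window is empty. Appendix A turns this reasoning into the following theorem.

**Theorem 3.1.** *For every $k\ge1$ and $L\ge2$, there are spaces with $|S|\le kL^2$ and $|A|=k+1$ on which every $(R,\Gamma)$-robust $k$-policy learner satisfies*

$$R\,\Gamma^{1-1/L}\ge\frac{T^\alpha}{10^6\,k^5L^2}.$$

## 4 Achieving $\widetilde O(R+\Gamma C^P)$ with $k$ Policies

Assume that $R\,\Gamma^{1-1/L}\ge T^\alpha$, and put $J=\lceil\log_2T\rceil$. We may also assume $R\le T/(2J)$, since the regret never exceeds $LT$.

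We start from the architecture of Jin et al. (2023). A master maintains a distribution $p_t$ over $J$ experts, and expert $j$ guesses that $\Gamma C^P\le2^j$. A *level* is a number $w=2^nR/T\le1$ with integer $n\ge0$. As in their STABILISE procedure, expert $j$ keeps one *instance* $(j,w)$ per level, which is active when $p_t(j)\in[w,2w)$.

We must merge the policies $\sigma_1,\dots,\sigma_J$ of the active instances into $k$ policies, which we call *slots*, and still give each instance useful feedback.

**First Issue.** If an expert has share $\nu$ in a merged policy, reweighting by occupancy ratios magnifies the corruption by $1/\nu$. A rarely played expert thus needs a slot of small weight. There are about $\log T$ levels and only $k$ slots.

**Solution: Slots at Widely Separated Scales.** A log-barrier learner tolerates importance weights as large as $B/w^2$, so one slot can serve many levels. Define

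$$\omega_k=\frac1T,\qquad\omega_{i-1}=\min\{1,\ \Gamma B^{1-r}\omega_i^r\},\qquad\lambda_i=\frac{\omega_{i-1}}{\omega_0+\dots+\omega_{k-1}}.\tag{5}$$

Our assumption gives $\omega_0=1$ (Lemma B.1). We can therefore assign each level $w$ to a slot $i$ with $\omega_i\le w^2/B\le\omega_{i-1}$. For this level, set

$$\nu=\frac{\min\{1,w/\lambda_i\}}{kJ},\qquad M=\min\Big\{\frac1\nu,\ kJL|A|\Gamma\Big\},\qquad H=\frac{4k^3J^2L|A|B}{w^2}.\tag{6}$$

The instances at this level are *heavy* if $M=1/\nu$, and *light* otherwise.

In each episode, we choose shares $u_{ij}$ satisfying

$$\sum_ju_{ij}=1,\qquad\sum_i\lambda_iu_{ij}=p_t(j),\qquad\lambda_iu_{ij}\ge\min\{p_t(j)/k,\ \lambda_i/J\}.\tag{7}$$

Such shares exist. The matrix of minima has row sums at most $\lambda_i$ and column sums at most $p_t(j)$, and adding the normalized product of its deficits completes it to a coupling. Each active instance then has share at least $\nu$ in its assigned slot.

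**Second Issue.** Matching the whole window (4) means serving light instances, whose share may be far below $1/\Gamma$. For them, neither occupancy ratios nor a model fitted to the slot's trajectories is accurate enough.

**Solution: Anchored Importance Weights.** Each slot $i$ maintains a transition model $\widehat P_i$. A heavy instance uses the model of its slot, while a light instance maintains its own. Let $Q_j$ be the model of the active instance of expert $j$, and let $q_j=q^{Q_j,\sigma_j}$. Define

$$d_i=\sum_ju_{ij}\,q^{\widehat P_i,\sigma_j},\qquad\tilde d_i=\sum_ju_{ij}\,q_j,\qquad c_i(s,a)=\min\{d_i(s),\tilde d_i(s,a)\}.$$

The policy of slot $i$ and its estimated occupancy measure are

$$\pi_i(a|s)=\Big(1-\frac1L\Big)\frac{d_i(s,a)}{d_i(s)}+\frac1L\cdot\frac{c_i(s,a)}{c_i(s)},\qquad\hat q_i=q^{\widehat P_i,\pi_i}.\tag{8}$$

The first term is the usual merged policy. The second keeps an expert's route open even if the slot's model wrongly considers it unreachable.

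Suppose the active instance of expert $j$ is assigned to slot $i$. Call $s$ an *anchor* if $q_j(s)\le Md_i(s)$, and note that $s_0$ is always an anchor. Along the observed trajectory, set

$$W_j(s_h,a_h)=\frac{\sigma_j(a_h|s_h)}{\pi_i(a_h|s_h)}\times\begin{cases}\dfrac{\mathbb 1\{I=i\}\,q_j(s_h)}{\lambda_i\,\hat q_i(s_h)}&\text{if $s_h$ is an anchor,}\\[2mm]W_j(s_{h-1},a_{h-1})&\text{otherwise.}\end{cases}\tag{9}$$

Unvisited pairs have weight zero. An occupancy ratio is thus used only where it is $O(M)$, and action ratios are multiplied elsewhere. Yuan et al. (2021) interpolate between these two kinds of weights in off-policy evaluation, using a fixed number of steps. Here the switching point depends on the state and is chosen to control corruption.

**Two Subroutines.** The first subroutine, Barrier$(\mathcal K,\eta)$, is log-barrier mirror descent with a bonus. Its negative regret term goes back to Agarwal et al. (2017), and similar bonuses appear in Foster et al. (2020) and Jin et al. (2023). Let $\phi(z)=-\sum_x\log z(x)$, with Bregman divergence $D_\phi$. Start at $z_1=\arg\min_{\mathcal K}\phi$. On receiving losses $y_t$, update

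$$z_{t+1}=\arg\min_{z\in\mathcal K}\ \eta\langle z,y_t-b_t\rangle+D_\phi(z,z_t),\qquad b_t=\frac{\rho_t-\rho_{t-1}}{2\eta},$$

where $\rho_0=0$ and $\rho_t(x)=\max_{\tau\le t}1/z_\tau(x)$.

The second subroutine, Model$(H)$, is a weighted empirical transition function with doubling updates. For each pair $x$, it keeps a count vector over the next layer, initially uniform with total mass $H$. A visit with weight $W(x)\le H$ adds $W(x)$ to the count of the observed next state. The estimate at $x$ starts uniform, and is reset to the normalized counts whenever their total has at least doubled since the last reset.

Let $\Omega(Q)$ be the convex set of occupancy measures under $Q$ of policies with $\sigma(a|s)\ge1/(|A|T)$ everywhere. The polynomials $\kappa_1,\kappa_2\ge1$ below are fixed in Appendix B.

> **Algorithm 1.** The master runs Barrier on $\{p:\sum_jp(j)=1,\ p(j)\ge R/T\ \forall j\}$ with $\eta_0=1/(4\kappa_2R)$. Slot $i$ runs Model$(1/\lambda_i)$, and each light instance runs Model$(H)$. In episode $t$:
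>
> 1. Get $p_t$ from the master and determine the active instances.
> 2. Each active instance $(j,w)$ gets $q_j$, and hence $\sigma_j$, from its copy of Barrier on $\Omega(Q_j)$ with $1/\eta=2\kappa_1(R/w+2^j)$. It first restarts this copy if its model has changed.
> 3. Announce the policies (8) with the weights (5). Observe the episode and compute the weights (9).
> 4. Give each active instance the losses $W_j(x)\ell_t(x)/q_j(x)$. Give the master the losses $y_t(j)=\langle W_j,\ell_t\rangle$.
> 5. Update the model of each active light instance with weights $W_j$. Update the model of slot $i$ with weight $\mathbb 1\{I=i\}/\lambda_i$ on each visited pair.

Each episode requires $O(\log T)$ convex programs of polynomial size. Appendix B proves the following guarantee.

**Theorem 4.1.** *If $R\,\Gamma^{1-1/L}\ge T^\alpha$, then Algorithm 1 is a $(\kappa R,\kappa\Gamma)$-robust $k$-policy learner.*

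**Corollary 4.2.** *Fix $L\ge3$. The number of policies that is necessary and sufficient for regret $\mathrm{poly}(|S|,|A|,\log T)\cdot(\sqrt T+C^P)$, with unknown $C^P$, is*

$$(1+o(1))\,\frac{\log\log T}{\log(1/r)}.$$

*Proof.* We have $r^k/2\le\alpha-1/2\le r^k$. If $r^k\le1/\log T$, Theorem 4.1 applies with $R=e\sqrt T$ and $\Gamma=1$. For necessity, we may assume $k\le\log T$. Theorem 3.1 then gives $T^{r^k/2}\le(\log T)^{O(1)}$, so $r^k=O(\log\log T/\log T)$. ∎

This cost comes entirely from not knowing the corruption. Given a bound $C$ on $C^P$, a single policy achieves regret $\kappa(\sqrt T+C)$ in Protocol 1 (Remark B.4).

## 5 Conclusions

We determined how the number of mixed Markov policies trades off against the price of unknown transition corruption. The exponents of $T$ are tight for all $k$ and $L$, while the polynomial factors are not optimized. Our lower bound lets both the losses and the transitions react to the announcement, and we leave open the frontier when only the transitions react. It would also be interesting to replace the index $I$ by a small memory that can be rewritten during the episode.

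# Appendix

## A Omitted Details for Section 3

We prove Theorem 3.1. The instance has $L+1+kL(L-1)/2\le kL^2$ states. Fix an $(R,\Gamma)$-robust learner. The notation introduced in this appendix is local to it.

### A.1 Choice of Parameters

Set

$$m=\frac1{512kL\Gamma},\qquad B_0=(320k^{5/2}L)^2B,\qquad G=\frac{B_0^{1-r}}m,\qquad\omega_k=\frac1T,\qquad\omega_{j-1}=G\omega_j^r.$$

It suffices to show that $\omega_0>1/(2k)$. Indeed, $\omega_0=G^{(1-r^k)/(1-r)}T^{-r^k}$ and $1-r^k\ge1/2$, so this inequality implies

$$\sqrt{B_0}\;m^{-(1-1/L)}=G^{\frac1{2(1-r)}}\ge\frac{T^{\alpha-1/2}}{2k}.$$

Substituting $B_0$ and $m$ gives the theorem.

Suppose instead that $\omega_0\le1/(2k)$. Since $G>1$, a value $\omega_j>1$ would force $\omega_0>1$. Hence all $\omega_j\le1$, and the recursion gives $\omega_k\le\dots\le\omega_0$. For $j\in[k]$, define

$$D_j=\frac1{5k^{3/2}\sqrt{T\omega_j}}\le\frac15,\qquad\Delta_j=\frac{D_j}{32kL},\qquad w_j=\frac{2R}{T\Delta_j}=\sqrt{B_0\omega_j}.$$

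Because $r\le1/2$, we have $w_j\le G\omega_j^r=\omega_{j-1}<1$.

### A.2 Some Route Is Often Unguarded

For a policy $\pi$, let $g_j(\pi)=\prod_{h=0}^{L-1}\pi(j|v_{j,h})$. The *direct trajectory* of route $j$ consists of $L$ consecutive $j$-steps, and $\pi$ follows it with probability $g_j(\pi)/2$. Call route $j$ *unguarded* in episode $t$ if

$$\sum_i\lambda_{t,i}\,g_j(\pi_{t,i})\le k\omega_j,$$

and let $N_j$ count these episodes.

**Lemma A.1.** *Against the clean adversary, $\mathbb EN_j\ge T/(2k)$ for some $j$.*

*Proof.* The mean loss of a policy is $1/2+\sum_j\Delta_j\,\mathbb E[\text{number of $j$-steps}]$. Always playing action $0$ costs $1/2$. Call an episode *cheap* if the announced mixture has mean loss at most $1/2+2R/T$. Since $C^P=0$, the regret is at most $R$, so the expected number of cheap episodes is at least $T/2$.

Fix a cheap episode and omit $t$. Every policy visits every $v_{j,h}$ with probability at least $m$. Hence, for all $i$ and $j$,

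$$\lambda_i\pi_i(j|s_0)\le w_j,\qquad\lambda_i\,m\,\pi_i(j|v_{j,h})\le w_j\quad(1\le h\le L-1).$$

If route $j$ is guarded, then some $i$ satisfies

$$\omega_j<\lambda_ig_j(\pi_i)\le\min\Big\{\lambda_i,\ w_j\Big(\frac{w_j}{m\lambda_i}\Big)^{L-1}\Big\}.$$

Thus $\omega_j<\lambda_i<m^{-1}(w_j^L/\omega_j)^{1/(L-1)}=\omega_{j-1}$.

The $k$ intervals $(\omega_j,\omega_{j-1})$ are disjoint. None contains the largest weight, which is at least $1/k$. So every cheap episode has an unguarded route, and $\sum_j\mathbb EN_j\ge T/2$. ∎

### A.3 The Attack

Fix the route $j$ given by Lemma A.1. Let $\mu$ be the clean law of $X_j$, let $\mu'=\mathrm{Bernoulli}(1/2+\Delta_j-D_j)$, and put $\psi=\mu/\mu'$. The mean of $\mu'$ lies in $[0.3,0.5]$, so

$$|\psi-1|\le4D_j,\qquad\mathrm{KL}(\mu\|\mu')\le\chi^2(\mu\|\mu')\le5D_j^2.$$

The attacking adversary behaves like the clean one, except in episodes where route $j$ is unguarded. In those episodes it draws $X_j\sim\mu'$. It then multiplies by $\psi(X_j)$ each transition of probability $m$ from $s_0$ to a state $(j,g,1)$, and compensates at the dead state. This is a valid transition function because $2kLm\le1/2$. The corruption is always at most $C:=8LmD_jT$.

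**Indistinguishability.** Fix a policy, and compare an attacked episode with a clean one. There are three cases.

- The first transition is a modified one. Its joint probability with $X_j=\xi$ is $\mu'(\xi)\,m\,\psi(\xi)=m\,\mu(\xi)$, as in a clean episode.
- The first transition leads to the dead state or to a state $(j',g,1)$ with $j'\ne j$. Its probability is unchanged on average, because $\mathbb E_{\mu'}\psi=1$, and $X_j$ is never observed.
- Action $j$ leads to $v_{j,1}$. This transition is independent of $X_j$, and $X_j$ is then observed only on the direct trajectory.

So the two observation laws differ only in the final loss on the direct trajectory, whose law changes from $\mu$ to $\mu'$. By the chain rule, the divergence between the laws of the full interaction is at most

$$T\cdot\frac{k\omega_j}2\cdot5D_j^2=\frac1{10k^2}.$$

Pinsker's inequality bounds their total variation distance by $1/(4k)$. Hence $\mathbb E'N_j\ge T/(4k)$, where $\mathbb E'$ denotes expectation under the attack.

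**Regret.** By the same comparison, an attack lowers the mean loss of a policy $\pi$ by exactly $D_jg_j(\pi)/2$. The learner's clean mean loss is at least $1/2$, and an attack lowers it by at most $D_jk\omega_j/2\le D_j/4$. The policy that always plays $j$ has clean mean loss at most $1/2+L\Delta_j$, and an attack lowers it by $D_j/2$. The regret against this policy is therefore at least

$$\frac{D_j}4\,\mathbb E'N_j-L\Delta_jT\ge\frac{D_jT}{32k}.$$

Since $\Gamma C=D_jT/(64k)$, robustness forces $R\ge D_jT/(64k)=L\Delta_jT/2$. This means $w_j\ge L$, contradicting $w_j<1$. ∎

## B Omitted Details for Section 4

Fix an adversary with $C^P\le C$. We may assume $\Gamma C\le T$, since otherwise the bound $LT$ suffices. We omit the episode index when it is clear.

### B.1 Properties of the Slots

**Lemma B.1.** *We have $\omega_0=1$, and $\lambda_i\ge1/(kT)$ for all $i$. If level $w$ is assigned to slot $i$, then*

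$$\lambda_i\nu^2\ge\frac{w^2}{k^3J^2B},\qquad\Big(\frac{\lambda_i}{\Gamma w}\Big)^{L-1}\le\frac Bw.$$

*Proof.* Since $\Gamma B^{1-r}\ge1$, we have $\omega_{i-1}\ge\omega_i$, and the sequence stays at $1$ once it gets there. If $\omega_0<1$, the cap in (5) is never active, so

$$\omega_0=\big(R^2\Gamma^{2-2/L}/T\big)^{1-r^k}\,T^{-r^k}\ge1,$$

a contradiction. It follows that $\omega_{i-1}/k\le\lambda_i\le\omega_{i-1}$.

For a level assigned to slot $i$, we get $\lambda_i\ge w^2/(kB)$. Also $w^2/\lambda_i\ge w^2/B$. These two bounds give the first inequality. The second follows from

$$\lambda_i\le\Gamma B^{1-r}(w^2/B)^r=\Gamma w\,(B/w)^{1/(L-1)}.\qquad∎$$

### B.2 Bounding the Error of Merging

Define the model errors $\delta_i=\langle\hat q_i,\varepsilon_t^{\widehat P_i}\rangle$ and $e_j=\langle q_j,\varepsilon_t^{Q_j}\rangle$. The policy $d_i(s,a)/d_i(s)$ has occupancy measure $d_i$ under $\widehat P_i$. By (8) and $(1-1/L)^L\ge1/4$,

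$$\hat q_i\ge d_i/4.\tag{10}$$

**Lemma B.2.** *In every episode,*

$$\sum_i\lambda_i\ell_t(\pi_i)-\sum_jp_t(j)\ell_t(\sigma_j)\le13L\sum_i\lambda_i\delta_i+2L\sum_jp_t(j)e_j.$$

*Proof.* Let $d_i^*=\sum_ju_{ij}q^{P_t,\sigma_j}$. By (1) and (10),

$$\|d_i-d_i^*\|_1\le4L\delta_i,\qquad\|\tilde d_i-d_i^*\|_1\le L\sum_ju_{ij}e_j,\qquad\|q^{P_t,\pi_i}-\hat q_i\|_1\le L\delta_i.$$

Capping at $d_i(s)$ cannot move $\tilde d_i(s,a)$ further from $d_i(s,a)$. Thus (2) and (3) give

$$\|\hat q_i-d_i\|_1\le2\|c_i-d_i\|_1\le2\|\tilde d_i-d_i\|_1.$$

Combining these bounds yields $\|q^{P_t,\pi_i}-d_i^*\|_1\le13L\delta_i+2L\sum_ju_{ij}e_j$. Now average over $i$ using (7). ∎

### B.3 Bounding the Bias of the Weights

For the active instance of expert $j$, define

$$f_j=\mathbb E_tW_j,\qquad\beta_t(j)=Le_j+\|f_j-q_j\|_1.$$

**Lemma B.3.** *The weights always satisfy $W_j\le H$. Moreover, there are a polynomial $\kappa_1$, independent of the learning rates, and an event $\mathcal E$ of probability at least $1-T^{-4}$, on which all slots $i$ and all instances $(j,w)$ satisfy*

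$$\sum_{t=1}^T\delta_i\le\kappa\big(\sqrt{T/\lambda_i}+C\big),\qquad\sum_{t:\,(j,w)\text{ active}}\beta_t(j)\le\kappa_1\Big(\frac Rw+\Gamma C\Big).\tag{11}$$

*Proof.* Fix an instance with slot $i$, and omit the subscript $j$.

**Range.** For a heavy instance, $d_i\ge\nu q$, so every state is an anchor. By (10) and Lemma B.1, $W\le4/(\lambda_i\nu)\le H$.

For a light instance, $w<\lambda_i$. Hence $\lambda_i\nu=w/(kJ)$ and $\nu M=L|A|\Gamma w/\lambda_i<1$. We have $c_i(s,a)\ge\sigma(a|s)\min\{d_i(s),\nu q(s)\}$ and $c_i(s)\le|A|d_i(s)$, so

$$\frac{\sigma(a|s)}{\pi_i(a|s)}\le L|A|\max\Big\{1,\frac{d_i(s)}{\nu q(s)}\Big\}.$$

At an anchor, this and (10) give $W\le4L|A|/(\lambda_i\nu)$. At any other state, the action ratio is at most $L|A|/(\nu M)=\lambda_i/(\Gamma w)$, a bound that exceeds $1$. At most $L-1$ such states follow an anchor. By Lemma B.1,

$$W\le\frac{4kJL|A|}{w}\cdot\frac Bw\le H.$$

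Let $\mathcal E$ be the event that the conclusion of Lemma C.2 holds for all models. There are at most $k+J(J+1)$ of them, so a union bound gives the required probability.

**Slot models.** The weights of slot $i$ have mean $q^{P_t,\pi_i}$ and range $1/\lambda_i\le kT$. By (1), $\delta_i\le(1+2L)\langle q^{P_t,\pi_i},\varepsilon_t^{\widehat P_i}\rangle$. Lemma C.2 now gives the first bound in (11).

Since $M\le1/\nu$ and $M\le\kappa\Gamma$, that bound and Lemma B.1 imply

$$M\Big(C+\sum_t\delta_i\Big)\le\kappa\Big(\frac Rw+\Gamma C\Big).\tag{12}$$

**Means of the weights.** By (9), $f(s,a)=f(s)\sigma(a|s)$, where

$$f(s)=\begin{cases}q(s)\,q^{P_t,\pi_i}(s)/\hat q_i(s)&\text{if $s$ is an anchor,}\\ \sum_xf(x)P_t(s|x)&\text{otherwise.}\end{cases}$$

At anchors, $q(s)/\hat q_i(s)\le4M$. By (1),

$$\sum_{s\text{ anchor}}|f(s)-q(s)|\le4ML\delta_i.\tag{13}$$

**Heavy instances.** Here (13) bounds $\|f-q\|_1$. Also $q\le4M\hat q_i$ and $Q=\widehat P_i$, so $e\le4M\delta_i$. The second bound in (11) follows from (12).

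**Light instances.** At a state that is not an anchor,

$$|f(s)-q(s)|\le\sum_xf(x)\,|P_t(s|x)-Q(s|x)|+\sum_x|f(x)-q(x)|\,Q(s|x).$$

Summing layer by layer and using (13) gives

$$\|f-q\|_1\le L\langle f,\varepsilon_t^Q\rangle+4ML^2\delta_i.$$

Moreover, $e\le\langle f,\varepsilon_t^Q\rangle+2\|f-q\|_1$. In view of (12), it remains to bound $\sum_t\langle f,\varepsilon_t^Q\rangle$.

The mass of $f$ in a layer is at most its mass in the previous layer plus its mass on the current anchors. Therefore

$$\|f\|_1\le L^2\min\{4M,\ 1+4ML\delta_i\}.$$

Apply Lemma C.2, with zero weights in inactive episodes. Use the second term of the minimum under the square root, and the first term for the corruption. This gives

$$\sum_t\langle f,\varepsilon_t^Q\rangle\le\kappa\Big(\sqrt{HT}+H+M\sum_t\delta_i+MC\Big).$$

Since $w\ge R/T$, both $\sqrt{HT}$ and $H$ are at most $\kappa R/w$. Inequality (12) completes the proof. ∎

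### B.4 Proof of Theorem 4.1

Let $j^\star\in[J]$ be the smallest index with $2^{j^\star}\ge\Gamma C$. Put $\rho=\max_t1/p_t(j^\star)$ and $V_t(j)=\ell_t(\sigma_j)$. Replace the comparator $\pi$ by

$$\pi^\circ(a|s)=(1-1/T)\,\pi(a|s)+1/(|A|T).$$

This changes its total loss by at most $L^2$. The regret against $\pi^\circ$ is the expectation of

$$\underbrace{\sum_t\Big(\sum_i\lambda_i\ell_t(\pi_i)-\langle p_t,V_t\rangle\Big)}_{\text{Merge}}+\underbrace{\sum_t\big(\langle p_t,V_t\rangle-V_t(j^\star)\big)}_{\text{Master}}+\underbrace{\sum_t\big(V_t(j^\star)-\ell_t(\pi^\circ)\big)}_{\text{Base}}.$$

We apply Lemma C.1 pathwise. We then replace the terms that are linear or quadratic in the loss estimates by their conditional expectations. All comparators below are predictable, so the differences are bounded martingale differences. We omit them because they have mean zero. Outside $\mathcal E$, the remaining terms are at most $\kappa T^4$ and contribute at most $\kappa$ in expectation. It therefore suffices to bound them on $\mathcal E$.

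An active instance has $p_t(j)<2w$, so every level used by $j^\star$ has $1/w\le2\rho$. Summing (11) over instances gives

$$\sum_t\langle p_t,\beta_t\rangle\le\kappa(R+\Gamma C),\qquad\sum_t\beta_t(j^\star)\le\kappa(R\rho+\Gamma C).\tag{14}$$

Since $\|f_j\|_1\le L+\beta_t(j)$, $R/w\le T$ and $\Gamma C\le T$, each instance also satisfies

$$\sum_{t:\,(j,w)\text{ active}}\|f_j\|_1\le\kappa T.\tag{15}$$

**Bounding Merge.** Lemma B.2, (11) and (14) give $\text{Merge}\le\kappa(R+\Gamma C)$.

**Bounding Base.** Consider the active episodes of an instance $(j^\star,w)$ between two restarts. Its model $Q$ is fixed during this period. Write $q_t$, $f_t$ and $\hat\ell_t$ for its iterate, mean weight and loss estimate. Set $q^\circ=q^{Q,\pi^\circ}\in\Omega(Q)$ and $\varrho=\max_{t,x}q^\circ(x)/q_t(x)$, where $t$ ranges over the period.

We have $|\ell_t(x)-\mathbb E_t\hat\ell_t(x)|\le|f_t(x)-q_t(x)|/q_t(x)$. Applying (1) to both policies, and using $q^\circ\le\varrho q_t$, gives

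$$V_t(j^\star)-\ell_t(\pi^\circ)\le\langle q_t-q^\circ,\mathbb E_t\hat\ell_t\rangle+(1+\varrho)\,\beta_t(j^\star).$$

All coordinates in $\Omega(Q)$ are at least $1/(|S||A|T(T+1))$. Also $\mathbb E_t\sum_xq_t(x)^2\hat\ell_t(x)^2\le H\|f_t\|_1$. By Lemma C.1 and (15), the period contributes at most

$$\frac\kappa\eta+\kappa\eta HT-\frac{\varrho}{2\eta}+(1+\varrho)\,\kappa_1\Big(\frac Rw+\Gamma C\Big).$$

Since $1/(2\eta)=\kappa_1(R/w+2^{j^\star})$ and $2^{j^\star}\ge\Gamma C$, the terms containing $\varrho$ have a nonpositive sum. The rest is at most $\kappa(R/w+\Gamma C)$, because $\eta\le w/R$ and $2^{j^\star}\le2+2\Gamma C$.

Each instance has at most $\kappa$ periods. Summing over the periods and the levels actually used gives

$$\text{Base}\le\kappa(R\rho+\Gamma C).\tag{16}$$

**Bounding Master.** Let $z(j)=R/T+(1-JR/T)\mathbb 1\{j=j^\star\}$. This point is feasible for the master, and $z(j^\star)\ge1/2$. By (1), $|\mathbb E_ty_t(j)-V_t(j)|\le\beta_t(j)$. Since $z(j)\le p_t(j)+\mathbb 1\{j=j^\star\}$,

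$$\text{Master}\le JLR+\sum_t\Big(\langle p_t-z,\mathbb E_ty_t\rangle+2\langle p_t,\beta_t\rangle+\beta_t(j^\star)\Big).$$

For an active instance,

$$p_t(j)^2\,\mathbb E_ty_t(j)^2\le4w^2LH\|f_j\|_1\le\kappa B\|f_j\|_1.$$

Lemma C.1, (14) and (15) now yield

$$\text{Master}\le\frac\kappa{\eta_0}+\kappa\eta_0R^2-\frac\rho{4\eta_0}+\kappa(R\rho+\Gamma C).\tag{17}$$

The coefficients of $R\rho$ in (16) and (17) do not depend on $\eta_0$. Let $\kappa_2$ be their sum. With $\eta_0=1/(4\kappa_2R)$, the terms containing $\rho$ cancel, and the total is at most $\kappa(R+\Gamma C)$. ∎

**Remark B.4.** If $C$ is known, use one slot and one expert, with $w=1$, $R=\sqrt T$, $\Gamma=1$, and $C$ in place of $2^j$. The inequalities of Lemma B.1 hold directly, the instance is heavy, and $\pi_1=\sigma_1$. Only the Base term remains, and it is at most $\kappa(\sqrt T+C)$.

## C Supplementary Lemmas

**Lemma C.1.** *Let $\mathcal K\subseteq[\zeta,1]^n$ be compact and convex, with $\zeta>0$. For every nonempty finite sequence of losses $y_t\ge0$ and every $z\in\mathcal K$, the subroutine Barrier$(\mathcal K,\eta)$ satisfies*

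$$\sum_t\langle z_t-z,y_t\rangle\le\frac{2n\log(e/\zeta)}\eta+\eta\sum_{t,x}z_t(x)^2y_t(x)^2-\frac1{2\eta}\max_{t,x}\frac{z(x)}{z_t(x)}.$$

*Proof.* If $b_t(x)>0$, then $z_t(x)=1/\rho_t(x)$. Hence in all cases

$$2\eta z_t(x)b_t(x)=1-\rho_{t-1}(x)/\rho_t(x).$$

This is at most $1$, and its sum over $t$ is at most $\log(e/\zeta)$.

Put $\xi_t(x)=\eta z_t(x)(y_t(x)-b_t(x))\ge-1/2$. The standard one-step inequality for log-barrier mirror descent is

$$\eta\langle z_t-z,y_t-b_t\rangle\le D_\phi(z,z_t)-D_\phi(z,z_{t+1})+\sum_x\big(\xi_t(x)-\log(1+\xi_t(x))\big).$$

Each summand on the right is at most $\xi_t(x)^2\le\eta^2z_t(x)^2(y_t(x)^2+b_t(x)^2)$. Sum over $t$ and use the three facts

$$D_\phi(z,z_1)\le\phi(z)-\phi(z_1)\le n\log(1/\zeta),$$

$$\sum_{t,x}\big(z_t(x)b_t(x)+\eta z_t(x)^2b_t(x)^2\big)\le\frac{3n\log(e/\zeta)}{4\eta},$$

$$\sum_t\langle z,b_t\rangle=\frac1{2\eta}\sum_x\max_t\frac{z(x)}{z_t(x)}.\qquad∎$$

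**Lemma C.2.** *Suppose Model$(H)$ receives weights $W_t(x)\in[0,H]$ that vanish on unvisited pairs and are determined before the successor of $x$ is drawn. Let $f_t=\mathbb E_tW_t$, and let $Q_t$ be the estimate before episode $t$. Then $Q_t$ changes at most $|S||A|\log_2(T+1)$ times, and its entries are at least $1/(|S|(T+1))$. With probability at least $1-\gamma$,*

$$\sum_t\langle f_t,\varepsilon_t^{Q_t}\rangle\le K\bigg(\sqrt{H\Big(H+\sum_t\|f_t\|_1\Big)}+\sum_t\|f_t\|_1C_t\bigg),$$

*where $K$ is a polynomial in $|S|$, $|A|$ and $\log(T/\gamma)$.*

*Proof.* The first two claims hold because each total count lies between $H$ and $H(T+1)$. Below, $K$ may change from line to line.

Fix $x$. Let $N_t$ be its count vector before episode $t$, and put

$$n_t=\|N_t\|_1,\qquad m_t=H+\sum_{\tau<t}f_\tau(x),\qquad\Lambda=\sum_{t=1}^Tf_t(x)C_t.$$

The increment of $N_t(s')$ lies in $[0,H]$. Its conditional mean is $f_t(x)P_t(s'|x)$, and its conditional variance is at most $Hf_t(x)$. Apply Freedman's (1975) inequality, with a union bound over $x$, $s'$, $t$ and the dyadic ranges of $m_t/H$. With probability at least $1-\gamma$,

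$$\Big\|N_t-N_1-\sum_{\tau<t}f_\tau(x)P_\tau(\cdot|x)\Big\|_1\le K\sqrt{Hm_t}\qquad\text{for all $x$ and $t$.}$$

On this event, (3) gives

$$\|N_t/n_t-P(\cdot|x)\|_1\le K\big(\sqrt{H/m_t}+\Lambda/m_t\big).\tag{18}$$

The same event gives $|n_t-m_t|\le K\sqrt{Hm_t}$. As $n_t,m_t\ge H$, the two are within a factor $K$ of each other. The total count at the latest reset was at least $n_t/2$. Therefore (18) also holds with $Q_t(\cdot|x)$ in place of $N_t/n_t$.

Since $f_t(x)\le H\le m_t$, we have

$$\sum_t\frac{f_t(x)}{m_t}=O(\log T),\qquad\sum_t\frac{f_t(x)}{\sqrt{m_t}}=O\big(\sqrt{m_{T+1}}\big).$$

Finally, use $\varepsilon_t^{Q_t}(x)\le\|Q_t(\cdot|x)-P(\cdot|x)\|_1+C_t$, multiply by $f_t(x)$, and sum over $t$ and $x$. ∎
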